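# Computational Limits of Differential Privacy Mechanisms in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression, including Neural Tangent Kernel (NTK) regression, needs only a procedure that evaluates the kernel. Its predictor, however, contains the training data. Known efficient ways to make it differentially private (DP) need something more, such as explicit features, public data or interaction. We prove that kernel evaluation alone is not enough.

Assuming the hardness of Learning with Errors (LWE), we construct a positive semi-definite kernel computable in polynomial time, together with noiseless regression tasks whose targets have kernel norm at most 2. Without privacy, one example gives zero error. With privacy and unlimited time, the sample size needed does not depend on the input length. Yet every efficient $(\epsilon,\delta)$-DP learner with $n$ examples has expected squared error at least $1-O(n\delta\log^2\lambda)-\mathrm{negl}(\lambda)$, where $\lambda$ is the security parameter and predicting zero has error 1. The bound holds for predictors of any form and for computational DP. It is tight up to the logarithmic factor.

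## 1 Introduction

Learning systems in medicine, finance and language technology are trained on personal records, and a published model can give those records away. Differential privacy [DMNS06] is the standard way to limit this leakage. Kernel regression is a natural setting in which to study its cost, because it is tractable and, through the NTK [JGH18], describes the training of wide neural networks.

Gu, Liang, Sha, Shi and Song [GLS+24] give a private version of NTK regression with a quadratic activation. They perturb the kernel matrix. Since the predictor $\sum_i\alpha_i\mathsf K(x_i,\cdot)$ also contains the training inputs, they perturb the coordinates of those inputs too. Their guarantee covers datasets in which one input moves by a small distance.

The need for this second perturbation points to an older problem. The appeal of kernel methods is the *kernel trick*: one can learn with any kernel that one can evaluate, however large its feature space. Efficient private methods give this up. They use explicit or random features [CMS11, RBHT12, BMS22], or they rely on interaction or public unlabeled data [JT13]. Jain and Thakurta [JT13] suggested that releasing a private predictor for a general kernel might be impossible.

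There is no statistical obstruction, since adding a sample path of a Gaussian process works for every bounded kernel [HRW13]. But a sample path is an exponentially large object. This leaves a computational question:

> *Does every efficiently computable kernel have an efficient private learner?*

**Our contributions.** We show that the answer is no, even for the easiest regression tasks.

**Theorem 1.1** (Main result, informal version of Theorem 4.4). *Assume LWE. There is an efficiently computable kernel with tasks that kernel methods solve exactly from one example, but on which no efficient learner with $\epsilon=O(\log\lambda)$ and negligible $\delta$ does noticeably better than predicting zero. This holds for every polynomial sample size.*

For general $\delta$, the best efficient strategy on these tasks, up to a factor $O(\log^2\lambda)$, is to publish a training example with probability $n\delta$.

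The theorem has two further consequences. An efficiently computable kernel need not have efficient random features, even when its code is public. Also, LWE suffices to separate efficient PAC learning from efficient private PAC learning. The separations in [BZ16, BCD24] use order-revealing encryption or obfuscation.

**Roadmap.** Section 2 reviews earlier work and Section 3 gives definitions. Section 4 states the results, and Section 5 explains the proof. Section 6 discusses the NTK and the limits of the theorem, and Section 7 concludes. The appendix contains the construction and complete proofs.

## 2 Related Work

**Private Kernel Methods.** The mechanisms of [CMS11, RBHT12] handle translation-invariant kernels through random Fourier features [RR07]. Random projections give dimension-independent private guarantees when features are available [NUZ20, BMS22]. Gaussian processes are used as noise in [HRW13] and through posterior sampling in [Mac26]. Outside privacy, Balcan, Blum and Vempala [BBV06] show that black-box access to a kernel does not yield a good data-independent feature map. Our learner receives the code of the kernel and may use the data in any private way.

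**Computational Hardness in Differential Privacy.** Kasiviswanathan et al. [KLN+11] asked whether privacy can make an easy learning problem computationally hard. The closest works to ours are those of Bun and Zhandry [BZ16] and of Bun, Cohen and Desai [BCD24], which prove such separations for encrypted threshold functions. Neither gives a large-margin kernel class. We follow [BZ16] in using zero-knowledge proofs to exclude malformed examples.

Dwork et al. [DNR+09] connected the hardness of private query release to traitor tracing, and [KMUZ16, KMUW18] strengthened this connection. Other hardness results restrict the output to synthetic data or coresets [UV11, GGK+26].

**Traitor Tracing and Secret Sharing.** Several of our ingredients are known.

- Changing one user at a time is linear tracing [BSW06], and hiding one special user in the setup comes from [GKRW18].
- Placing a hidden predicate inside attribute-based encryption is due to [GKW18]. Zhandry [Zha25] obtains traitor tracing from attribute-based encryption generically.
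- Our tables are one-key functional encryption [SS10] applied to an XOR sharing [FKN94]. Our tracing statistic is a Goldreich–Levin correlation [GL89], and we bound its second moment with two challenges as in [KMUZ16].
- Our tree features use the dyadic decomposition of [DNPR10, CSS11].
- Our secret sharing is a variant of Blom's scheme [Blo84]. Its leakage analysis is the inner-product argument of [CG88], in the spirit of [GK18].

The new step is to carry out the whole tracing attack inside one kernel that is publicly computable and positive semi-definite on all input strings.

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 define the learning problem and privacy, and Section 3.4 states the cryptographic assumption.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and PSD means positive semi-definite. The symbol $\lambda$ is the security parameter, and

$$\ell:=\lceil\log_2^2\lambda\rceil,\qquad \eta:=\frac1{4\ell}.$$

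We take $\lambda$ large enough that $\ell\le\lambda$. We write $\mathrm{negl}(\lambda)$ for a quantity of size $\lambda^{-\omega(1)}$, and $A\approx B$ when $|A-B|\le\mathrm{negl}(\lambda)$.

An *efficient* learner or adversary is a family of randomized circuits of size $\mathrm{poly}(\lambda)$. Because security is assumed against circuits, our negligible bounds are uniform in the parameters of an experiment: the worst choice can be hardwired. An efficiently computable statistic in $[-1,1]$ has negligibly different means under indistinguishable distributions.

### 3.2 Kernel Regression

**Definition 3.1** (Kernel). A kernel on $\{0,1\}^d$ is a symmetric function $\mathsf K$ whose $2^d\times2^d$ matrix is PSD with unit diagonal. Equivalently, $\mathsf K(z,z')=\langle\Phi(z),\Phi(z')\rangle$ for unit vectors $\Phi(z)$. The norm $\|f\|_{\mathsf K}$ is the least $\|\theta\|$ such that $f=\langle\theta,\Phi(\cdot)\rangle$.

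**Definition 3.2** (Learner and risk). A learner receives a description of $\mathsf K$ and a dataset $S\in(\{0,1\}^d\times\{\pm1\})^n$. It outputs a possibly randomized circuit $h:\{0,1\}^d\to[-1,1]$. Its risk on a distribution $\mathcal D$ is $\mathbb E[(h(z)-y)^2]$, over $S\sim\mathcal D^n$, an independent $(z,y)\sim\mathcal D$, and all coins.

The restriction to $[-1,1]$ loses nothing, since clipping cannot increase the risk. For an efficient learner, $n$ and the size of $h$ are polynomial in $\lambda$.

### 3.3 Differential Privacy

Two datasets are *neighbors* if they differ in one example.

**Definition 3.3** (Differential privacy, [DMNS06, MPRV09]). A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all neighbors $S,S'$ and all tests $D$,

$$\Pr[D(\mathcal A(S))=1]\le e^\epsilon\Pr[D(\mathcal A(S'))=1]+\delta.$$

It is *computationally* $(\epsilon,\delta)$-DP if, for each polynomial $q$, this holds up to an additive $\mathrm{negl}(\lambda)$ for all tests of size at most $q(\lambda)$.

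Ordinary DP implies computational DP. We require privacy only when the description given to the learner really defines a kernel.

**Lemma 3.4** (Gaussian mechanism, Theorem A.1 in [DR14]). *Let $\epsilon,\delta\in(0,1)$, and let a vector-valued statistic change by at most $\Gamma$ in Euclidean norm between neighbors. Adding $\mathcal N(0,\sigma^2I)$ with $\sigma^2=2\Gamma^2\ln(1.25/\delta)/\epsilon^2$ is $(\epsilon,\delta)$-DP.*

### 3.4 Cryptographic Tools

**Condition 3.5.** The following polynomial-time primitives exist.

1. **A pseudorandom function (PRF)** $F_k:\{0,1\}^{\lambda+\lambda^2}\to\{0,1\}^\lambda$, with a uniform key $k\in\{0,1\}^\lambda$.

2. **A commitment** $\mathsf{Com}$ that is perfectly binding and computationally hiding. An *opening* is the message together with the coins.

3. **Attribute-based encryption (ABE) for circuits.** Setup produces $(\mathsf{mpk},\mathsf{msk})$. From $\mathsf{msk}$ one generates a key for a policy circuit $\Pi$. With $\mathsf{mpk}$ one encrypts a message under an attribute $\xi$.
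   - If $\Pi(\xi)=1$, decryption is correct for all choices of coins.
   - Fix before setup an attribute $\xi$, two messages, and polynomially many policies that reject $\xi$. Given $\mathsf{mpk}$ and keys for those policies, encryptions of the two messages under $\xi$ are indistinguishable.

4. **Non-interactive zero-knowledge proofs** for NP statements of any fixed polynomial length, with a public reference string $\mathsf{crs}$.
   - Honest proofs always verify.
   - With probability $1-\mathrm{negl}(\lambda)$, the string $\mathsf{crs}$ is *sound*: no false statement has an accepting proof.
   - A simulator first generates $\mathsf{crs}$ and a trapdoor. It then produces each proof from the trapdoor, the statement and fresh coins. For any polynomial list of statements and witnesses chosen independently of $\mathsf{crs}$, the simulated string and proofs are indistinguishable from honest ones.

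**Fact 3.6.** *Condition 3.5 holds if LWE [Reg05] with subexponential modulus-to-noise ratio is hard for polynomial-size circuits.*

Item 1 follows from [GGM86] and item 2 from [GHKW17]. Item 3 follows from [GVW13, BGG+14], with the Gaussian samples truncated so that decryption never fails. Item 4 follows from [PS19] and the transformation of [FLS99].

## 4 Main Results

We state three lemmas and then combine them. Appendix B defines a polynomial-time function $\mathsf K_{\mathsf{crs}}$ on pairs of strings of length $d=\mathrm{poly}(\lambda)$. Its only parameter is the public string $\mathsf{crs}$. That appendix also defines a random *task* $\mathcal D$, which is an efficiently samplable distribution of labeled examples.

### 4.1 PSD Guarantees for the Kernel

**Lemma 4.1** (Informal version of Lemma C.2). *For every sound $\mathsf{crs}$, the function $\mathsf K_{\mathsf{crs}}$ is a kernel, and every task is labeled exactly by a function of norm at most 2.*

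### 4.2 Utility Guarantees for the Tasks

**Lemma 4.2** (Informal version of Lemma D.1). *Every task is easy if we drop either privacy or efficiency.*

### 4.3 Hardness for Efficient Private Learners

**Lemma 4.3** (Informal version of Lemma E.6). *On a random task, the predictor of an efficient private learner has expected correlation at most $8\ell n\delta+\mathrm{negl}(\lambda)$ with the label.*

### 4.4 Main Theorem

**Theorem 4.4** (No private kernel trick). *Assume Condition 3.5. With probability $1-\mathrm{negl}(\lambda)$ over $\mathsf{crs}$, Parts 1–4 hold for every task $\mathcal D$.*

- **Part 1.** *$\mathsf K_{\mathsf{crs}}$ is a kernel on $\{0,1\}^d$, and $y=f^*(z)$ on the support of $\mathcal D$ for some $f^*$ with $\|f^*\|_{\mathsf K}\le2$.*
- **Part 2.** *An efficient non-private learner has risk $0$ with one example.*
- **Part 3.** *For $\epsilon,\delta\in(0,1)$, a computationally unbounded $(\epsilon,\delta)$-DP learner has risk at most $4\exp\big(-\frac{n^2\epsilon^2}{256\ln(1.25/\delta)}\big)$.*
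- **Part 4.** *For $n\delta\le1$, an efficient $(0,\delta)$-DP learner has risk $1-n\delta$.*

*In contrast:*

- **Part 5.** *Let $n$ be any polynomial in $\lambda$, and let $\epsilon=O(\log\lambda)$. Every efficient, computationally $(\epsilon,\delta)$-DP learner has risk at least*
$$1-16\,\ell\,n\,\delta-\mathrm{negl}(\lambda),$$
*on average over $\mathsf{crs}$ and $\mathcal D$.*

Part 1 is Lemma C.2, Parts 2–4 are Lemma D.1, and Part 5 is Lemma E.6. Appendix F proves two corollaries, both under Condition 3.5.

**Corollary 4.5** (No random features). *Let $B=\mathrm{poly}(\lambda)$. No efficient algorithm, given any sound $\mathsf{crs}$, samples a circuit $g:\{0,1\}^d\to[-B,B]$ such that $|\mathbb E[g(z)g(z')]-\mathsf K_{\mathsf{crs}}(z,z')|\le1/8$ for all $z,z'$.*

**Corollary 4.6** (PAC learning). *There is a class of $2^{\mathrm{poly}(\lambda)}$ Boolean concepts that is efficiently PAC learnable, but has no efficient, computationally $(1,\frac1{20\ell n})$-DP learner that achieves error $0.1$ with probability $0.9$.*

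## 5 Technical Overview

Section 5.1 describes the examples, and Section 5.2 the attack. Sections 5.3 and 5.4 explain why the attack fits inside a computable kernel.

### 5.1 Key Concepts

Each point has a public tag, a decryption key, and two encrypted values called *slots*. Its key opens exactly one slot of any point with a different tag, and neither of its own. A public bit, the *mark*, determines which slot opens.

An *ordinary* point stores its label in both slots. Two ordinary points therefore reveal each other's labels. Their kernel value is the product of the labels times a public factor in $[1/4,1/2]$. The tasks contain only ordinary points.

A *probe* is a point used in the attack. Its slots hold two nearby numbers $t_0,t_1$. Order the training points by a public index, and secretly choose one of them to be special. Earlier points read $t_1$ from a probe, and later points read $t_0$. The special point reads $t_{u(c)}$, where $c$ is a random code in the probe's tag and $u$ is a secret random affine function.

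### 5.2 From Privacy to Failure of Prediction

Suppose the predictor is sensitive to which slot the special point reads. Then its value on a random probe correlates with $u(c)$. If the special point is removed from the dataset, no efficiently produced predictor has such a correlation. Privacy therefore limits this sensitivity to $2\delta$, up to a negligible term.

The learner cannot tell which point is special. We can thus move the $n$ training points from one slot to the other at total cost $2n\delta$. The abandoned slot is then unreadable, so we can change its value for free and move everyone back. After $8\ell$ such sweeps, a test point with label $+1$ has become one with label $-1$. The predictor treats the two almost identically.

### 5.3 PSD Guarantees

Ordinary traitor tracing does not give a kernel. If all training points with the same label had the same feature vector, no probe could treat them differently.

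We give each training point extra features, indexed by the prefixes of its index. An initial segment of indices is a union of at most $\ell$ dyadic blocks. Shifting the values read by that segment by $\eta=1/(4\ell)$ therefore costs only constant norm. This is the source of the logarithmic factor.

### 5.4 Evaluating the Kernel on Two Probes

The kernel value of two probes depends on $u$. It must be publicly computable, although a predictor must learn nothing about $u$ from one probe.

We put in each probe a share of the secret configuration. Two shares reveal the configuration, so the kernel can be evaluated. A predictor sees one share at a time. We show that its outputs on two shares are almost independent, even if it depends arbitrarily on the secret.

This also explains why Part 3 of Theorem 4.4 cannot be made efficient. Gaussian process noise would be correlated across probes in a way that depends on $u$, and an efficiently produced circuit cannot create that correlation.

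## 6 Discussion

**What does this mean for the NTK?** A network of polynomial size has an explicit feature map, namely its gradient. Private linear methods apply to it, and our theorem does not contradict them.

The theorem shows that such access matters. At unit weight variance, the continuous quadratic NTK of [GLS+24] is $\langle x,x'\rangle^2$. On the unit inputs $x=(1,\Phi(z))/\sqrt2$, it equals $\frac14+\frac12\mathsf K+\frac14\mathsf K^2$, with the square taken entrywise. This dominates $\mathsf K/2$, so our targets have norm at most $2\sqrt2$ for it. Part 5 is a statement about the tasks, so it still applies. Private NTK regression thus cannot be carried out efficiently from inner products of the inputs alone.

**What restores efficiency?** On our tasks, one public labeled example suffices. Interaction also helps: a server with memory can sample the Gaussian process only at the points it is asked about [HRW13]. The hardness concerns publishing a predictor.

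**How much privacy is used?** The proof uses privacy only against efficient tests, and only between datasets that are both labeled exactly by a function of norm at most 2. It never gives the learner a malformed example when invoking privacy.

**What remains open?** Our kernel is a cryptographic construction, and we prove no hardness for kernels in practical use. We do not know whether one-way functions alone suffice, or whether the factor $\ell$ can be removed.

## 7 Conclusion

Under LWE, the kernel trick has no efficient differentially private counterpart. The failure occurs for noiseless targets of constant norm and for every polynomial sample size. A general private kernel method must therefore assume more than the ability to evaluate the kernel.

# Appendix

**Roadmap.** Section A proves two unconditional tools. Section B defines the kernel and the tasks. Section C proves the PSD property, Section D the upper bounds, and Section E the lower bound. Section F proves the corollaries.

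## A Basic Tools

Section A.1 constructs the feature vectors. Section A.2 analyzes the secret sharing scheme.

### A.1 Tree Features

**Definition A.1** (Tree features). An *index* is an integer $a\in\{0,\dots,2^\ell-1\}$, identified with its $\ell$-bit expansion. For a string $\nu$ of length at most $\ell$, the *block* $[\nu]$ is the set of indices with prefix $\nu$.

Set $\omega_\emptyset=1/4$, and $\omega_\nu=1/(4\ell)$ for $\nu\ne\emptyset$. Let $V$ be a Euclidean space with an orthogonal basis $(e_\nu)$ satisfying $\|e_\nu\|^2=\omega_\nu$. Define

$$P_a:=\sum_{\nu:\,a\in[\nu]}e_\nu,\qquad G(a,a'):=\langle P_a,P_{a'}\rangle.$$

Then $1/4\le G(a,a')\le G(a,a)=1/2$.

**Lemma A.2** (Initial segments). *For each index $a$ and integer $0\le A\le2^\ell$, there is a vector $Q_{a,A}\in V$, computable in time $\mathrm{poly}(\ell)$ as a sparse vector, such that:*

- **Part 1.** $\langle Q_{a,A},P_{a'}\rangle=\mathbf 1[a'<A]\,G(a,a')$ *for every index $a'$.*
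- **Part 2.** $\|Q_{a,A}\|\le\ell$.

*Proof.* The set $\{a'\in[\nu]:a'<A\}$ is an initial segment of $[\nu]$. The binary expansion of its size splits it into at most $\ell$ disjoint blocks $[\mu]$. Let $R_\nu=\sum_\mu e_\mu/\omega_\mu$, summed over those blocks. Then

$$\langle R_\nu,P_{a'}\rangle=\mathbf 1[a'\in[\nu],\ a'<A],\qquad\|R_\nu\|^2=\sum_\mu\omega_\mu^{-1}\le4\ell^2.$$

Set $Q_{a,A}=\sum_{\nu:\,a\in[\nu]}\omega_\nu R_\nu$. Summing the first identity gives Part 1. The weights in this sum total $1/2$, so the triangle inequality gives Part 2. ∎

### A.2 Secret Sharing

Let $\mathbb F=\mathbb F_{2^L}$ with $L\ge\lambda$, and regard $\{0,1\}^\lambda$ as a subset of $\mathbb F$. For $c\in\{0,1\}^\lambda$, write $\bar c=(1,c)^\top\in\mathbb F^2$.

**Lemma A.3** (Reconstruction and separate leakage). *Fix $\rho\in\mathbb F$, and let $M\in\mathbb F^{2\times2}$ satisfy $M_{12}+M_{21}=\rho$.*

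- **Part 1.** *The shares $s=M\bar c$ and $s'=M\bar c'$ satisfy*
$$\langle\bar c',s\rangle+\langle\bar c,s'\rangle=\rho\,(c+c').\tag{1}$$
- **Part 2.** *Let $M$ be uniform subject to its constraint. Let $c,c'\in\{0,1\}^\lambda$ and $U,U'\in\mathbb F^2$ be uniform, with all five variables independent. For any fixed functions $g,g'$ with values in $[-1,1]$,*
$$\big|\mathbb E[g(c,M\bar c)\,g'(c',M\bar c')]-\mathbb E[g(c,U)\,g'(c',U')]\big|\le3\cdot2^{-\lambda}.$$

*Proof.* **Proof of Part 1.** We have $\langle\bar c',M\bar c\rangle=M_{11}+M_{12}c+M_{21}c'+M_{22}cc'$. Add the same expression with $c,c'$ exchanged, and use characteristic 2.

**Proof of Part 2.** Let $\chi(x)=(-1)^{\mathrm{Tr}(x)}$ and $\hat g_c(\xi)=\mathbb E_U[g(c,U)\chi(\langle\xi,U\rangle)]$. Parseval's identity gives $\sum_\xi\hat g_c(\xi)^2\le1$, and likewise for $g'$.

Fix $c\ne c'$. The map $M\mapsto(M\bar c,M\bar c')$ is a bijection from $\mathbb F^{2\times2}$ to $\mathbb F^4$. Hence the two shares are uniform on the hyperplane (1). Expanding the density of this hyperplane in characters gives

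$$\mathbb E_M[g(c,M\bar c)g'(c',M\bar c')]=\sum_{\theta\in\mathbb F}\chi(\theta\rho(c+c'))\,\hat g_c(\theta\bar c')\,\hat g'_{c'}(\theta\bar c).$$

The term $\theta=0$ is the expectation with independent uniform shares. On average over $c,c'$, the other terms contribute at most

$$2^{-2\lambda}\Big(\sum_{c,c',\,\theta\ne0}\hat g_c(\theta\bar c')^2\Big)^{1/2}\Big(\sum_{c,c',\,\theta\ne0}\hat g'_{c'}(\theta\bar c)^2\Big)^{1/2}\le2^{-\lambda},$$

where the first expression comes from Cauchy–Schwarz. The inequality follows from Parseval, because the vectors $\theta\bar c'=(\theta,\theta c')$ are distinct for distinct pairs $(\theta,c')$ with $\theta\ne0$.

Finally, the event $c=c'$ contributes at most $2\cdot2^{-\lambda}$. ∎

## B Construction of the Kernel

Section B.1 defines the points. Section B.2 defines the kernel and the tasks. All objects are encoded with fixed lengths that are polynomial in $\lambda$.

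### B.1 Points

**Definition B.1** (Tags, tables and marks). A *tag* is a tuple $\tau=(c,\kappa_1,\dots,\kappa_\lambda)$ of $\lambda$-bit strings. Its *code* is $c$, and its index $a$ is given by the first $\ell$ bits of $c$. A *table* is an array $T=(T_{j,b})_{j\in[\lambda],\,b\in\{0,1\}}$ of $\lambda$-bit strings.

For another tag $\tau'=(c',\kappa'_1,\dots,\kappa'_\lambda)$, define

$$\mathrm{mark}(\tau,T;\tau'):=\mathbf 1\Big[\bigoplus_{j=1}^\lambda\big(T_{j,c'_j}\oplus F_{\kappa'_j}(\tau)\big)=0^\lambda\Big].$$

The policy $\Pi_{\tau,T}$ accepts an attribute $(\tau',\iota)$ exactly when $\tau'\ne\tau$ and $\iota=\mathrm{mark}(\tau,T;\tau')$.

For a bit array $v=(v_{j,b})$, write $v(c):=\bigoplus_jv_{j,c_j}$. If $v$ is uniform, the bits $v(c)$ are uniform and pairwise independent.

**Definition B.2** (Configuration). A configuration $W$ consists of:

- PRF keys $k_0$ and $(k_{j,b})_{j\in[\lambda],\,b\in\{0,1\}}$;
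- a bit array $u$ and an index $a^*$;
- values $t_0,t_1\in\eta\mathbb Z\cap[-1,1]$ with $|t_0-t_1|\le\eta$.

A tag is a *probe tag* if $\kappa_j=k_{j,c_j}$ for every $j$. Otherwise it is *ordinary*. Each code has exactly one probe tag. The label $y_W(\tau)\in\{\pm1\}$ of an ordinary tag is given by the first bit of $F_{k_0}(\tau)$.

**Definition B.3** (Header). Given $W$, generate a header $H=(\mathsf{mpk},C_1,C_2)$ as follows.

1. Run the ABE setup to obtain $(\mathsf{mpk},\mathsf{msk})$.
2. Let $C_1=\mathsf{Com}(W)$. View its opening, which has some length $L\ge\lambda$, as an element $\rho\in\mathbb F_{2^L}$.
3. Choose $M$ uniformly subject to $M_{12}+M_{21}=\rho$, and let $C_2=\mathsf{Com}(M)$.

**Definition B.4** (Body). Given the header, its secrets and a tag $\tau$, generate a body $(\tau,s,T,\mathsf{sk},\mathsf{ct}_0,\mathsf{ct}_1)$ as follows.

- **If $\tau$ is ordinary,** choose $s\in\mathbb F^2$ uniformly, and let both slot values be $y_W(\tau)$. Define a bit array $v$ from the index $a$ of $\tau$:
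  - if $a<a^*$, set $v_{1,0}=v_{1,1}=1$ and all other entries to zero;
  - if $a=a^*$, set $v=u$;
  - if $a>a^*$, set $v=0$.

  Choose a uniform nonzero $\Delta\in\{0,1\}^\lambda$, and uniform strings $\sigma_1,\dots,\sigma_\lambda$ subject to $\bigoplus_j\sigma_j=\Delta$. Set
$$T_{j,b}=F_{k_{j,b}}(\tau)\oplus\sigma_j\oplus v_{j,b}\Delta.\tag{2}$$

- **If $\tau$ is a probe tag,** set $s=M\bar c$, choose $T$ uniformly, and let the slot values be $t_0,t_1$.

In both cases, $\mathsf{sk}$ is an ABE key for $\Pi_{\tau,T}$, and $\mathsf{ct}_\iota$ encrypts the value of slot $\iota$ under the attribute $(\tau,\iota)$.

**Definition B.5** (Point). Consider the statement that a pair $(H,\text{body})$ is a possible output of Definitions B.3 and B.4. This is an NP statement, whose witness is the configuration together with all random choices.

A *point* is a triple $z=(H,\text{body},\pi)$, where $\pi$ is a proof of this statement under $\mathsf{crs}$. Let $d$ be its length. A string in $\{0,1\}^d$ is *valid* if its proof verifies. We call a point ordinary or a probe according to its tag.

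### B.2 The Kernel and the Tasks

For a configuration $W$ and a tag $\tau$ with code $c$ and index $a$, define

$$\phi_W(\tau):=\begin{cases}y_W(\tau)\,P_a&\text{if }\tau\text{ is ordinary},\\ t_0P_a+(t_1-t_0)\,Q_{a,\,a^*+u(c)}&\text{if }\tau\text{ is a probe tag}.\end{cases}\tag{3}$$

Here $a^*+u(c)$ is an integer sum. This sparse vector can be computed exactly in polynomial time from $W$ and $\tau$.

**Algorithm 1** (The kernel $\mathsf K_{\mathsf{crs}}(z,z')$). Primed symbols refer to $z'$.

1. If either string is invalid, return $\mathbf 1[z=z']$.
2. If the headers differ, return $0$. Otherwise, if $\tau=\tau'$, return $1$.
3. If $c\ne c'$, compute $\hat\rho=(\langle\bar c',s\rangle+\langle\bar c,s'\rangle)/(c+c')$. If $\hat\rho$ opens $C_1$ to a configuration $W$ for which both tags are probe tags, return $\langle\phi_W(\tau),\phi_W(\tau')\rangle$.
4. Use $\mathsf{sk}'$ to decrypt slot $\mathrm{mark}(\tau',T';\tau)$ of $z$, obtaining $r$. Use $\mathsf{sk}$ to decrypt slot $\mathrm{mark}(\tau,T;\tau')$ of $z'$, obtaining $r'$. Return $r\,r'\,G(a,a')$.

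**Definition B.6** (Task). Choose $W$ with uniform PRF keys, $u=0$, $a^*=0$ and $t_0=t_1=1$. Generate one header. A sample from the task $\mathcal D$ is $(z,y_W(\tau))$, where $\tau$ is a uniform ordinary tag and $z$ is a freshly generated point with that header and tag.

## C PSD Guarantees for the Kernel

We first determine which slot of a probe an ordinary point reads. We then identify the output of Algorithm 1 with an inner product.

**Lemma C.1** (Marks). *Let an ordinary body have tag $\tau$, index $a$ and table $T$. Let $\tau'$ be the probe tag with code $c'$ for the same configuration. Then*

$$\mathrm{mark}(\tau,T;\tau')=v(c')=\mathbf 1[a<a^*+u(c')].$$

*Proof.* Since $\kappa'_j=k_{j,c'_j}$, the PRF values in (2) cancel. The XOR in Definition B.1 is therefore $\Delta\oplus v(c')\Delta$. Because $\Delta\ne0$, it vanishes exactly when $v(c')=1$. The three cases defining $v$ give $v(c')=1$, $u(c')$ and $0$, respectively. ∎

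**Lemma C.2** (Formal version of Lemma 4.1). *If $\mathsf{crs}$ is sound, then the following hold for every task $\mathcal D$.*

- **Part 1.** *$\mathsf K=\mathsf K_{\mathsf{crs}}$ is a kernel on $\{0,1\}^d$.*
- **Part 2.** *Some $f^*$ with $\|f^*\|_{\mathsf K}\le2$ satisfies $f^*(z)=y$ on the support of $\mathcal D$.*
- **Part 3.** *Any two examples in that support satisfy $yy'\,\mathsf K(z,z')\ge1/4$.*

*Proof.* **Proof of Part 1.** Fix a header $H$ carried by some valid point. By soundness, every valid point with this header is a possible output of Definitions B.3 and B.4. By binding, all such points have the same $W$ and $M$. Lemma A.2 gives

$$\|\phi_W(\tau)\|\le\frac1{\sqrt2}+\eta\ell=\frac1{\sqrt2}+\frac14<1.$$

Let $z,z'$ be valid points with header $H$ and different tags. We claim that $\mathsf K(z,z')=\langle\phi_W(\tau),\phi_W(\tau')\rangle$.

If both are probes, their codes differ. By Part 1 of Lemma A.3, $\hat\rho=M_{12}+M_{21}$, which opens $C_1$. Step 3 then returns the claimed value.

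Otherwise, binding implies that Step 3 does not return. Both decryptions in Step 4 are correct, since the policies accept the selected attributes. If both points are ordinary, the output is $y_W(\tau)y_W(\tau')G(a,a')$, as claimed. If $z$ is a probe and $z'$ is ordinary, then

$$\begin{aligned}\mathsf K(z,z')&=\big(t_0+(t_1-t_0)\mathbf 1[a'<a^*+u(c)]\big)\,y_W(\tau')\,G(a,a')\\&=\langle\phi_W(\tau),\phi_W(\tau')\rangle,\end{aligned}$$

where the first step uses Lemma C.1 and the equality of the two slots of $z'$, and the second uses Part 1 of Lemma A.2. The remaining case is symmetric.

Now take mutually orthogonal copies $V_H$ of $V$, one for each header. Add further orthonormal vectors $b_{H,\tau}$, and $b_z$ for invalid strings $z$. Define

$$\Phi(z)=\begin{cases}\phi_W(\tau)+\sqrt{1-\|\phi_W(\tau)\|^2}\;b_{H,\tau}&\text{if }z\text{ is valid},\\ b_z&\text{otherwise},\end{cases}$$

with $\phi_W(\tau)$ placed in $V_H$. These are unit vectors. By the claim and Steps 1–2, their inner products equal $\mathsf K$.

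**Proof of Part 2.** Take $\theta=4e_\emptyset\in V_H$, where $H$ is the header of the task. Then $\|\theta\|=2$ and $\langle\theta,P_a\rangle=1$ for every $a$. Hence $\langle\theta,\Phi(z)\rangle=y_W(\tau)$ on ordinary points.

**Proof of Part 3.** The quantity equals $1$ for equal tags, and $G(a,a')\ge1/4$ otherwise. ∎

## D Utility Guarantees for the Tasks

**Lemma D.1** (Formal version of Lemma 4.2). *For every sound $\mathsf{crs}$ and every task, Parts 2, 3 and 4 of Theorem 4.4 hold.*

*Proof.* **Proof of Part 2.** Given $(z_1,y_1)$, output $4y_1\mathsf K(z_1,\cdot)$ clipped to $[-1,1]$. By Part 3 of Lemma C.2, this equals the label on the support of $\mathcal D$.

**Proof of Part 3.** Factor the kernel matrix to obtain $\Phi$. The vector $\frac1n\sum_iy_i\Phi(z_i)$ changes by at most $2/n$ between neighbors. Apply Lemma 3.4, with $\sigma^2=8\ln(1.25/\delta)/(n\epsilon)^2$, to obtain $\tilde\theta$. Output $\mathrm{sign}\langle\tilde\theta,\Phi(\cdot)\rangle$.

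Conditionally on the training and test examples, $y\langle\tilde\theta,\Phi(z)\rangle$ is Gaussian with mean at least $1/4$ and variance $\sigma^2$. The sign is wrong with probability at most $\exp(-1/(32\sigma^2))$, and a wrong sign has loss 4.

**Proof of Part 4.** With probability $n\delta$, apply the first learner to a uniformly chosen example. Otherwise output zero. Each example is used with probability $\delta$, so this is $(0,\delta)$-DP. Its risk is $1-n\delta$. ∎

## E Hardness for Efficient Private Learners

Fix an efficient learner $\mathcal A$ with sample size $n$. It always receives $\mathsf{crs}$, which we omit from the notation. Section E.1 defines four experiments, and Section E.2 relates them. Section E.3 applies privacy, and Section E.4 finishes the proof.

### E.1 Experiments

Each experiment first draws $n$ uniform training codes, conditioned on their indices being distinct. The excluded event has probability at most $n^22^{-\ell}=\mathrm{negl}(\lambda)$. The *rank* of a training point is the position of its index in increasing order. To generate an ordinary example with a given code, we use a uniform ordinary tag with that code.

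**Definition E.1** (Experiments). Let $w\in[n]$ and $m\in\{0,\dots,n\}$, and let $t_0,t_1$ be as in Definition B.2.

**$\mathsf{Learn}$.** Generate $\mathsf{crs}$ and a task. Generate a dataset $S$ with the training codes, and let $h\leftarrow\mathcal A(S)$. Draw a fresh example $(z,y)$ and output $y\,h(z)$.

**$\mathsf{Trace}(w,t_0,t_1)$.** Generate $\mathsf{crs}$. Choose $W$ with uniform PRF keys, uniform $u$, the given $t_0,t_1$, and $a^*$ equal to the training index of rank $w$. Generate a header and a dataset $S$ of ordinary examples with the training codes. Let $h\leftarrow\mathcal A(S)$. Generate a probe $z$ with a uniform code $c$, and output $(2u(c)-1)\,h(z)$.

**$\mathsf{Absent}(w,t_0,t_1)$.** Generate $S$ as in $\mathsf{Trace}$. Form $S'$ by replacing the example of rank $w$ with a fresh ordinary example whose code is uniform among those with index different from $a^*$. Let $h'\leftarrow\mathcal A(S')$. Generate two independent probes $z,z'$ with uniform codes $c,c'$, and output

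$$(2u(c)-1)(2u(c')-1)\,h'(z)\,h'(z').$$

The two evaluations use independent coins.

**$\mathsf{Ideal}(m,t_0,t_1)$.** Simulate $\mathsf{crs}$ and all proofs. Let the header consist of an honest $\mathsf{mpk}$ and two commitments to zero. Complete the training codes to uniform tags $\tau_i$, and draw a uniform test tag $\tau^*$. Make the following choices independently.

- All shares and training labels are uniform, and so is the test table.
- The table $T_i$ is uniform conditioned on $\mathrm{mark}(\tau_i,T_i;\tau^*)=\mathbf 1[\mathrm{rank}(i)\le m]$.

Each training point stores its label in both slots, and the test point $z^*$ stores $(t_0,t_1)$. Generate keys and ciphertexts as in Definition B.4. Let $h\leftarrow\mathcal A(S)$ and output $h(z^*)$.

We write $p(m,t_0,t_1)$ for the expected output of $\mathsf{Ideal}(m,t_0,t_1)$.

### E.2 Relating the Experiments

The *stripped version* of $\mathsf{Learn}$, $\mathsf{Trace}$ or $\mathsf{Absent}$ is obtained by five changes, made in this order:

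1. Simulate $\mathsf{crs}$ and all proofs.
2. Replace $C_2$ by a commitment to zero.
3. Give each probe an independent uniform share.
4. Replace $C_1$ by a commitment to zero.
5. For ordinary examples, choose $\kappa_1,\dots,\kappa_\lambda$ uniformly, without excluding the probe tag, and still use the ordinary rule of Definition B.4.

**Lemma E.2** (Removing the secrets). *Stripping changes the expected output of each of these experiments by $\mathrm{negl}(\lambda)$.*

*Proof.* Headers and bodies are generated independently of $\mathsf{crs}$, so zero knowledge justifies change 1. The coins of $C_2$ are then used only to form $C_2$, so hiding justifies change 2.

Change 3 is vacuous for $\mathsf{Learn}$. In the other experiments, $M$ now appears only in the shares of the probes. Condition on $W$, $\rho$, the header, the ABE keys, the simulated $\mathsf{crs}$ and its trapdoor, the dataset, and the predictor. The matrix $M$ remains uniform subject to $M_{12}+M_{21}=\rho$.

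Let $g(c,s)$ be $2u(c)-1$ times the expected prediction on a probe with code $c$ and share $s$. The expectation is over the remaining coins of that probe and the coins used to evaluate the predictor. These coins are fresh for each probe. Thus the conditional expected output is

$$\mathbb E[g(c,M\bar c)]\ \text{ in }\mathsf{Trace},\qquad\mathbb E[g(c,M\bar c)\,g(c',M\bar c')]\ \text{ in }\mathsf{Absent}.$$

Part 2 of Lemma A.3, with $g'=1$ or $g'=g$, bounds the effect of change 3 by $3\cdot2^{-\lambda}$.

Now $M$ and $\rho$ are unused, so the coins of $C_1$ are used only to form $C_1$. Hiding justifies change 4. Change 5 has statistical distance at most $(n+1)2^{-\lambda^2}$. ∎

**Lemma E.3** (Expected outputs). *We have:*

- **Part 1.** $\mathbb E[\mathsf{Learn}]\approx\frac12\big(p(0,1,1)-p(0,-1,-1)\big)$.
- **Part 2.** $\mathbb E[\mathsf{Trace}(w,t_0,t_1)]\approx\frac12\big(p(w,t_0,t_1)-p(w-1,t_0,t_1)\big)$.
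- **Part 3.** $\mathbb E[\mathsf{Absent}(w,t_0,t_1)]\approx0$.

*Proof.* By Lemma E.2, we may use the stripped versions.

**Proof of Part 1.** The keys $k_0$ and $k_{j,b}$ are used only to evaluate the PRF. Replace these functions by independent random functions. The $n+1$ tags are distinct except with negligible probability. When they are distinct, all labels and tables are independent and uniform.

A uniform table has mark 1 against the test tag with probability $2^{-\lambda}$. Conditioning all training marks to be 0 therefore costs at most $n2^{-\lambda}$ in statistical distance. The resulting experiment draws a uniform $y\in\{\pm1\}$, runs $\mathsf{Ideal}(0,y,y)$, and multiplies the output by $y$.

**Proof of Part 2.** Draw the probe's code $c$ first. Its tag $\tau^*=(c,(k_{j,c_j})_j)$ is uniform and independent of the training tags. The keys $k_0$ and $k_{j,1-c_j}$ are used only to evaluate the PRF, so replace their functions by independent random functions.

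The training tags are distinct. Hence the labels and the entries $T_{j,1-c_j}$ of the training tables are now uniform and independent of everything else.

Condition on $u$ and on all tags, and consider the remaining entries of one training table. By (2),

$$T_{j,c_j}\oplus F_{k_{j,c_j}}(\tau)=\sigma_j\oplus v_{j,c_j}\Delta.$$

Given $\Delta$, these $\lambda$ strings are uniform subject to their XOR being $(1\oplus v(c))\Delta$. If $v(c)=1$, they are uniform subject to XOR zero. If $v(c)=0$, averaging over $\Delta$ makes them uniform subject to a nonzero XOR.

Thus the training tables are independent, and each is uniform conditioned on its mark being $v(c)$. Put $b=u(c)$, which is a uniform bit independent of the tags. By Lemma C.1, the points with mark 1 are those of rank at most $w-1+b$. Given $b$, the experiment is therefore $\mathsf{Ideal}(w-1+b,t_0,t_1)$, with its output multiplied by $2b-1$.

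**Proof of Part 3.** Apart from the output signs, $u$ is used only in the tables of ordinary points with index $a^*$. The dataset $S'$ contains no such point. Hence $u$ is independent of $(h',z,z')$. When $c\ne c'$, the product of the two signs has mean zero over $u$. The expected output is therefore at most $\Pr[c=c']=2^{-\lambda}$ in absolute value. ∎

**Lemma E.4** (Changing an unread slot). *For all admissible slot values,*

$$p(0,t_0,t_1)\approx p(0,t_0,t_1'),\qquad p(n,t_0,t_1)\approx p(n,t_0',t_1).$$

*Proof.* When $m=0$, every training policy rejects the attribute $(\tau^*,1)$, because its mark is 0. The test point's own policy rejects it because the tags are equal.

Tags and tables can be chosen before the ABE setup. Given $\mathsf{mpk}$, keys for these $n+1$ policies, and a challenge ciphertext for $(\tau^*,1)$, one can run the rest of $\mathsf{Ideal}$ efficiently. ABE security gives the first relation. When $m=n$, the same argument applies to $(\tau^*,0)$. ∎

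### E.3 Applying Differential Privacy

This is the only place where privacy is used. It is applied with an honest $\mathsf{crs}$ and honestly generated examples.

**Lemma E.5** (Moving one training point). *If $\mathcal A$ is computationally $(\epsilon,\delta)$-DP with $\epsilon=O(\log\lambda)$, then*

$$|p(w,t_0,t_1)-p(w-1,t_0,t_1)|\le2\delta+\mathrm{negl}(\lambda).$$

*Proof.* Couple $\mathsf{Trace}$ and $\mathsf{Absent}$ so that they share $\mathsf{crs}$, the header and its secrets, and $S$. For a predictor $h$, define

$$\Theta(h):=\mathbb E_z[(2u(c)-1)\,h(z)],$$

where the expectation is over a fresh probe and the coins of $h$. For $h\leftarrow\mathcal A(S)$ and $h'\leftarrow\mathcal A(S')$, we have

$$\mathbb E[\Theta(h)]=\mathbb E[\mathsf{Trace}],\qquad\mathbb E[\Theta(h')^2]=\mathbb E[\mathsf{Absent}].$$

By Part 3 of Lemma E.3 and Cauchy–Schwarz, $\mathbb E|\Theta(h')|\le\mathrm{negl}(\lambda)$.

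Fix a sound $\mathsf{crs}$, the header and its secrets, and the neighbors $S,S'$. By Lemma C.2, $\mathsf K_{\mathsf{crs}}$ is a kernel, so the privacy guarantee applies.

Let $N$ be any polynomial. Consider a test that has $\mathsf{crs}$, the header and its secrets hardwired. It estimates $\Theta$ by an average $\hat\Theta$ over $N$ fresh probes, and accepts with probability $|\hat\Theta|$, up to negligible rounding. This test has polynomial size. By Jensen's inequality and $\mathrm{Var}(\hat\Theta)\le1/N$,

$$|\Theta|\le\mathbb E|\hat\Theta|\le|\Theta|+N^{-1/2}.$$

Apply privacy to this test, and average over the choices we fixed. Unsound strings have negligible probability, so

$$\mathbb E|\Theta(h)|\le e^\epsilon\big(\mathbb E|\Theta(h')|+N^{-1/2}\big)+\delta+\mathrm{negl}(\lambda).$$

The factor $e^\epsilon$ is bounded by a fixed polynomial, while $N$ is an arbitrary polynomial. Therefore $|\mathbb E[\mathsf{Trace}]|\le\delta+\mathrm{negl}(\lambda)$. Part 2 of Lemma E.3 completes the proof. ∎

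### E.4 The Lower Bound

**Lemma E.6** (Formal version of Lemma 4.3). *Let $\mathcal A$ be efficient and computationally $(\epsilon,\delta)$-DP, with $\epsilon=O(\log\lambda)$. On average over $\mathsf{crs}$ and the task,*

$$\mathbb E[y\,h(z)]\le8\ell n\delta+\mathrm{negl}(\lambda),\qquad\mathbb E[(h(z)-y)^2]\ge1-16\ell n\delta-\mathrm{negl}(\lambda).$$

*Proof.* Let $t\in\{1,1-2\eta,\dots,-1+2\eta\}$. Up to negligible terms,

$$\begin{aligned}p(0,t,t)&\approx p(0,t,t-\eta)\\&\le p(n,t,t-\eta)+2n\delta\\&\approx p(n,t-2\eta,t-\eta)+2n\delta\\&\le p(0,t-2\eta,t-\eta)+4n\delta\\&\approx p(0,t-2\eta,t-2\eta)+4n\delta,\end{aligned}$$

where the first, third and fifth steps use Lemma E.4, and the second and fourth each use Lemma E.5 a total of $n$ times. In every line the slot values differ by at most $\eta$.

There are $1/\eta=4\ell$ values of $t$. Summing over them gives

$$p(0,1,1)-p(0,-1,-1)\le16\ell n\delta+\mathrm{negl}(\lambda).$$

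The first claim follows from Part 1 of Lemma E.3, since conditioning on distinct training indices has a negligible effect. The second follows from $(h-y)^2\ge1-2yh$. ∎

## F Proofs of the Corollaries

*Proof of Corollary 4.5.* Suppose such a sampler exists. Given one example $(z_1,y_1)$, draw $g$. Choose a sign $\zeta$ that equals $+1$ with probability $\frac12+\frac{y_1g(z_1)}{8B}$, and output $h=\zeta g/B$.

The probability lies in $[3/8,5/8]$, so this efficient learner is $(1,0)$-DP. For sound $\mathsf{crs}$,

$$\mathbb E[y\,h(z)]=\frac{\mathbb E[yy_1\,g(z)g(z_1)]}{4B^2}\ge\frac{1/4-1/8}{4B^2},$$

where the inequality uses Part 3 of Lemma C.2. This is not negligible, which contradicts Lemma E.6. ∎

*Proof of Corollary 4.6.* Instances are pairs $(\mathsf{crs}',z)$. For each sound $\mathsf{crs}$ and each task header $H$, define one concept. It is positive exactly when $\mathsf{crs}'=\mathsf{crs}$, the point $z$ is valid with header $H$, and $\phi_W(\tau)=P_a$. There are $2^{\mathrm{poly}(\lambda)}$ such concepts.

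In a task, $t_0=t_1=1$. By (3), every valid point with header $H$ then has $\phi_W(\tau)=\pm P_a$. Given one positive instance $(\mathsf{crs},z_0)$, the concept is therefore exactly

$$\{(\mathsf{crs}',z):\ \mathsf{crs}'=\mathsf{crs}\ \text{ and }\ \mathsf K_{\mathsf{crs}}(z_0,z)>0\}.$$

If the sample has no positive instance, output the all-negative hypothesis. Under every distribution, this efficient learner has error at most $\alpha$ with probability at least $1-\beta$, using $\lceil\ln(1/\beta)/\alpha\rceil$ examples.

Now suppose a private learner as in the statement exists, and run it on a task with $\mathsf{crs}$ attached to each point. For sound $\mathsf{crs}$, its expected classification error is at most $0.2$, so $\mathbb E[y\,h(z)]\ge0.6$. Lemma E.6 with $\delta=1/(20\ell n)$ bounds the average by $0.4+\mathrm{negl}(\lambda)$, a contradiction. ∎
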